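# A Direct Derivation of the Optimality System of a Multi-Phase Spectral Shape Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcke, Hüttl, Kahle and Knopf [*Appl. Math. Optim.* 89 (2024)] showed that solutions of the gradient inequality of a multi-phase eigenvalue optimization problem are $H^2$-regular and satisfy a pointwise equation with Lagrange multipliers. We prove this theorem in three short steps, using one supporting hyperplane and two test functions. No approximating problem is needed. On Lipschitz domains, the same argument gives integrable multipliers without any additional regularity of the eigenfunctions. Afterwards, we obtain the sharp-interface optimality system from a single divergence identity, under explicit convergence assumptions that replace formal asymptotic expansions.

## 1. Introduction

In the phase-field approach to structural optimization, a design made of $N-1$ materials and void is described by a function $\varphi$ with values in the Gibbs simplex and with prescribed mean value. Because of these constraints, the first-order optimality condition is a variational inequality. For objectives depending on the eigenvalues of an elastic structure, this *gradient inequality* was derived in [7].

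The limit of vanishing interface thickness was studied in [6]. The main theorem there, [6, Theorem 3.12], states that $\varphi$ belongs to $H^2$ and turns the gradient inequality into an equation with $L^2$ multipliers. The sharp-interface conditions are then derived from this equation by formally matched asymptotics.

The proof in [6] follows the penalization method of Blank, Garcke, Sarbu and Styles [3]. It solves a family of penalized problems, establishes uniform bounds, extracts weak limits and identifies the limit with $\varphi$. One further estimate, on the unprojected penalty term, is stated with a reference to the earlier literature. Rodrigues and Santos [11] treat parabolic systems in a simplex without mass constraint. They obtain pointwise bounds of Lewy–Stampacchia type, also for $L^1$ data, by a penalization indexed by the subsets of the components. Regularity proofs through auxiliary problems go back to Brezis and Stampacchia [4]. Abstract multiplier rules, for which we refer to [12] in the context of topology optimization, give multipliers that are a priori only functionals.

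The goal of this paper is to prove [6, Theorem 3.12] by working only with the given solution.

1. A supporting hyperplane in $N$ dimensions removes the mass constraint.
2. Testing with the projection of $\varphi+t\eta$ onto the simplex bounds $\Delta\varphi$ pointwise.
3. Moving $\varphi$ towards a vertex of the simplex gives formulas for the remaining multipliers.

The tools are classical. The first step is the usual separation argument of convex programming. Projecting variations onto the target is a familiar device for constrained harmonic maps; see [5] for variational inequalities in that setting. Our contribution is to show that these devices replace the entire penalization argument. The only PDE result we use is $H^2$-regularity for the linear Neumann problem, which [6] also needs.

We also give a short route to the sharp-interface conditions. It is conditional, as is the formal derivation in [6]. Here we use the energy-momentum tensor method of Luckhaus and Modica [10] together with the geodesic distances of Baldo [1]. This method was extended to several phases by Laux and Simon [9]. Convergence of first variations in structural optimization with two non-degenerate materials was shown in [2].

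Section 2 fixes the setting. Section 3 contains the main theorem and its complete proof. The sharp-interface limit is treated in Section 4.

## 2. Formulation of the problem

### 2.1. General assumptions

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $\mathbf 1=(1,\dots,1)$, and set
$$
G=\{\xi\in\mathbb R^N:\ \xi^i\ge0 \text{ for all } i,\ \xi\cdot\mathbf 1=1\},\qquad T\Sigma=\{\xi\in\mathbb R^N:\ \xi\cdot\mathbf 1=0\}.
$$
We write $P$ for the orthogonal projection onto $T\Sigma$. Norms of vectors and matrices are Euclidean.

**(A1)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with outer normal $n$. The space $H^1_D$ consists of the functions in $H^1(\Omega;\mathbb R^d)$ that vanish on a given set $\Gamma_D\subset\partial\Omega$ of positive surface measure.

**(A2)** The numbers $\gamma,\varepsilon$ and all components of the mass vector $m\in G$ are positive.

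**(A3)** The functions $\Psi:(0,\infty)^l\to\mathbb R$ and $\psi_0:\mathbb R^N\to\mathbb R$ are of class $C^1$. On $G$, the potential $\psi_0$ is non-negative and vanishes exactly at the vertices.

**(A4)** The density $\rho=\rho_\varepsilon>0$ and the elasticity tensor $\mathbb C=\mathbb C_\varepsilon$ are $C^1$ functions on $\mathbb R^N$. The tensor has the usual major and minor symmetries and is positive definite on symmetric matrices.

### 2.2. The state equation and the gradient inequality

The phase-fields without and with mass constraint form the sets
$$
\mathcal G=\{v\in H^1(\Omega;\mathbb R^N):\ v\in G\text{ a.e.}\},\qquad
\mathcal G^m=\Big\{v\in\mathcal G:\ \int_\Omega v=|\Omega|\,m\Big\}.
$$
Let $\mathcal E(w)$ denote the symmetrized gradient. For $\varphi\in\mathcal G^m$, let $(\lambda_r,w_r)\in(0,\infty)\times H^1_D$, $r=1,\dots,l$, be selected eigenpairs of
$$
\int_\Omega\mathbb C(\varphi)\mathcal E(w_r):\mathcal E(\eta)=\lambda_r\int_\Omega\rho(\varphi)\,w_r\cdot\eta\quad\text{for all }\eta\in H^1_D,
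\tag{SE}
$$
normalized by $\int_\Omega\rho(\varphi)|w_r|^2=1$. The cost functional is
$$
\Psi(\lambda_1,\dots,\lambda_l)+\gamma\int_\Omega\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon\psi_0(\varphi)\Big).
$$
Its gradient inequality reads
$$
\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla(v-\varphi)\ \ge\ \int_\Omega f\cdot(v-\varphi)\quad\text{for all }v\in\mathcal G^m,
\tag{GI}
$$
where, with $a_r=\partial_r\Psi(\lambda_1,\dots,\lambda_l)$,
$$
f=-\sum_{r=1}^l a_r\Big(\mathbb C'(\varphi)\mathcal E(w_r):\mathcal E(w_r)-\lambda_r\rho'(\varphi)|w_r|^2\Big)-\frac\gamma\varepsilon\psi_0'(\varphi).
\tag{2.1}
$$
Two further assumptions are made in [6].

**(R)** The eigenfunctions $w_1,\dots,w_l$ belong to $W^{1,4}(\Omega;\mathbb R^d)$.

**(D)** $\Omega$ is convex or has a $C^{1,1}$ boundary.

Since $\varphi$ is bounded, the function (2.1) always lies in $L^1$, and it lies in $L^2$ under (R). Assumption (D) enters only through the following linear result [8, Theorems 2.4.2.7 and 3.2.1.3].

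**Neumann regularity.** *Assume (D). Let $u\in H^1(\Omega)$ and $F\in L^2(\Omega)$ satisfy $\int_\Omega(\nabla u\cdot\nabla\eta+u\eta)=\int_\Omega F\eta$ for all $\eta\in H^1(\Omega)$. Then $u\in H^2(\Omega)$ and $\nabla u\cdot n=0$ on $\partial\Omega$.*

## 3. Analysis of the gradient inequality

Set $V=H^1(\Omega;\mathbb R^N)\cap L^\infty(\Omega;\mathbb R^N)$. For the function (2.1) under assumptions (R) and (D), the following theorem gives [6, Theorem 3.12] in full.

**Theorem 3.1.** *Assume (A1) and (A2). Let $f\in L^p(\Omega;\mathbb R^N)$ with $1\le p\le\infty$, and let $\varphi\in\mathcal G^m$ satisfy (GI).*

*(a) There are $\vartheta\in\mathbb R^N$ and $\Lambda,\mu\in L^p(\Omega;\mathbb R^N)$ with*
$$
\sum_{i=1}^N\vartheta^i=0,\qquad \Lambda^1=\dots=\Lambda^N,\qquad \mu^i\ge0,\quad \mu^i\varphi^i=0\quad\text{a.e. for all } i,
\tag{3.1}
$$
*such that*
$$
\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla\eta=\int_\Omega\Big(\frac1\varepsilon(\Lambda+\vartheta+\mu)+Pf\Big)\cdot\eta\quad\text{for all }\eta\in V.
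\tag{3.2}
$$

*(b) If $p\ge2$ and (D) holds, then $\varphi\in H^2(\Omega;\mathbb R^N)$ and*
$$
-\gamma\varepsilon\Delta\varphi=\frac1\varepsilon(\Lambda+\vartheta+\mu)+Pf\quad\text{a.e. in }\Omega,\qquad \nabla\varphi\,n=0\quad\text{on }\partial\Omega.
\tag{GS}
$$

*Proof.* **Step 1: Removing the mass constraint.** Put $L(\eta)=\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla\eta-\int_\Omega f\cdot\eta$ for $\eta\in V$. The set
$$
K=\Big\{\Big(\int_\Omega(v-\varphi),\ L(v-\varphi)+s\Big):\ v\in\mathcal G,\ s\ge0\Big\}\subset T\Sigma\times\mathbb R
$$
is convex and contains the origin. By (GI), it contains no point $(0,-s)$ with $s>0$. Hence the origin is a boundary point, and $K$ has a supporting hyperplane there. That is, there is a non-zero pair $(\theta,c)\in T\Sigma\times\mathbb R$ with
$$
c\,\big(L(v-\varphi)+s\big)\ge\theta\cdot\int_\Omega(v-\varphi)\quad\text{for all }v\in\mathcal G,\ s\ge0 .
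$$
The choice $v=\varphi$ shows $c\ge0$. Suppose $c=0$. The constant function $v=m+t\theta$ lies in $\mathcal G$ for small $t>0$ by (A2), and it gives $0\ge t|\Omega||\theta|^2$. Then $\theta=0$ as well, a contradiction.

We may thus normalize $c=1$. Set $g=Pf+\theta$. Since $v-\varphi$ takes values in $T\Sigma$, we have shown
$$
\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla(v-\varphi)\ge\int_\Omega g\cdot(v-\varphi)\quad\text{for all }v\in\mathcal G .
\tag{3.3}
$$

**Step 2: A pointwise bound for the Laplacian.** Let $\Pi:\mathbb R^N\to G$ be the nearest-point projection. For $\eta\in V$ and $t>0$, set $v=\Pi(\varphi+t\eta)$. The map $\Pi$ is $1$-Lipschitz and $\Pi(\varphi)=\varphi$. Hence $v\in\mathcal G$ and
$$
|v-\varphi|\le t|\eta|,\qquad|\nabla v|\le|\nabla\varphi+t\nabla\eta|\quad\text{a.e.},
$$
where the second bound follows by comparing difference quotients along coordinate lines. Using (3.3) and the inequality $A:(B-A)\le\frac12(|B|^2-|A|^2)$, we obtain
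$$
-t\int_\Omega|g||\eta|\ \le\ \gamma\varepsilon\int_\Omega\nabla\varphi:\nabla(v-\varphi)\ \le\ \frac{\gamma\varepsilon}2\int_\Omega\big(|\nabla\varphi+t\nabla\eta|^2-|\nabla\varphi|^2\big).
$$
We divide by $t$, let $t\to0$, and apply the result to $\pm\eta$. This gives
$$
\Big|\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla\eta\Big|\le\int_\Omega|g||\eta| .
$$
Thus $|g|\eta\mapsto\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla\eta$ is a well-defined linear functional of norm at most one on a subspace of $L^1(\Omega;\mathbb R^N)$. By the Hahn–Banach theorem, it is represented by some $b\in L^\infty(\Omega;\mathbb R^N)$ with $|b|\le1$. For $h=|g|b$, we get
$$
\gamma\varepsilon\int_\Omega\nabla\varphi:\nabla\eta=\int_\Omega h\cdot\eta\quad\text{for all }\eta\in V,\qquad |h|\le|g|\quad\text{a.e.}
\tag{3.4}
$$

**Step 3: The multipliers.** Let $y=\varepsilon(h-g)\in L^p(\Omega;\mathbb R^N)$ and define
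$$
\vartheta=\varepsilon\theta,\qquad\Lambda=(y\cdot\varphi)\,\mathbf 1,\qquad\mu=y-\Lambda .
$$
Then $h=\frac1\varepsilon(\Lambda+\vartheta+\mu)+Pf$, so (3.4) gives (3.2). In (3.1), only the assertions on $\mu$ need proof.

For $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, the function $v=\varphi+\zeta(e_i-\varphi)$ lies in $\mathcal G$. By (3.3) and (3.4),
$$
0\le\int_\Omega\zeta\,y\cdot(e_i-\varphi)=\int_\Omega\zeta\,\mu^i .
$$
Hence $\mu^i\ge0$ a.e. Since $\mathbf 1\cdot\varphi=1$, we also have $\sum_i\mu^i\varphi^i=y\cdot\varphi-y\cdot\varphi=0$. All summands are non-negative, so each of them vanishes. This proves (a).

In case (b), we have $h\in L^2$, so (3.4) extends by density to all $\eta\in H^1(\Omega;\mathbb R^N)$. Neumann regularity with $u=\varphi^i$ and $F=\varphi^i+h^i/(\gamma\varepsilon)$ yields $\varphi\in H^2$ and the boundary condition. Now (3.2) gives (GS). $\qquad\square$

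**Remark 3.2.** The case $p=1$ shows that integrable multipliers exist for the spectral problem without (R) and (D). In addition, (3.4) contains the pointwise estimate $\gamma\varepsilon|\Delta\varphi|\le|Pf+\vartheta/\varepsilon|$.

## 4. The sharp-interface problem

### 4.1. Assumptions and statement

Assume (A1)–(A4) and (D). Along a sequence $\varepsilon\to0$, let $\varphi^\varepsilon$ and $(\lambda^\varepsilon_r,w_r^\varepsilon)$ solve (SE), (GI) and (2.1), and let $\vartheta^\varepsilon$ be given by Theorem 3.1. As in [6, Section 4], the eigenfunctions are taken to be strong solutions: we assume (R) and $w_r^\varepsilon\in H^2_{\rm loc}$.

We suppose that $\mathbb C_\varepsilon$ and $\rho_\varepsilon$ converge uniformly on $G$, with limit values $\mathbb C^i$ and $\rho^i$ at $e_i$, where $\mathbb C^N=0$ and $\rho^N=0$ describe the void. The coefficients in [6] have this property. In place of inner and outer expansions, we make two assumptions.

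**(L1)** $\Omega$ is the disjoint union of open sets $\Omega_1,\dots,\Omega_N$, of $C^2$ hypersurfaces $\Gamma_{ij}=\Gamma_{ji}$, and of a relatively closed set $Z$ with $\mathcal H^{d-1}(Z)=0$. Each point of $\Gamma_{ij}$ has a neighborhood that $\Gamma_{ij}$ splits into a part of $\Omega_i$ and a part of $\Omega_j$. Moreover, $\varphi^\varepsilon\to\varphi_0=\sum_ie_i\chi_{\Omega_i}$ a.e., and the energy density $E^\varepsilon=\frac\varepsilon2|\nabla\varphi^\varepsilon|^2+\frac1\varepsilon\psi_0(\varphi^\varepsilon)$ satisfies
$$
E^\varepsilon\,dx\ \overset{*}{\rightharpoonup}\ \sum_{i<j}\sigma_{ij}\,\mathcal H^{d-1}|_{\Gamma_{ij}}
$$
as Radon measures on $\Omega$. Here $\sigma_{ij}=D_i(e_j)$, and $D_i(\xi)$ is the infimum of $\int\sqrt{2\psi_0(c)}\,|c'|$ over Lipschitz paths $c$ in $G$ from $e_i$ to $\xi$.

**(L2)** For each $r$, we have $\lambda_r^\varepsilon\to\lambda_r>0$ and $w_r^\varepsilon\rightharpoonup w_r$ in $H^1_D$.

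These are hypotheses, and we do not claim that every sequence of minimizers satisfies them. They express the leading-order behavior of the expansions in [6]. Assumption (L1) corresponds to the choice of an optimal transition profile. The $H^1$ bound in (L2) corresponds to the formal conclusion there that the leading inner displacement is constant across the layer.

Let $n_{ij}$ be the unit normal of $\Gamma_{ij}$ pointing into $\Omega_j$, and let $\kappa_{ij}=-\operatorname{div}_{\Gamma_{ij}}n_{ij}$. The jump $[\,\cdot\,]_i^j$ is the value on the side of $\Omega_j$ minus the value on the side of $\Omega_i$. Put $\mathbb C_0=\sum_i\mathbb C^i\chi_{\Omega_i}$, $\rho_0=\sum_i\rho^i\chi_{\Omega_i}$, $\tau_r=\mathbb C_0\mathcal E(w_r)$ and
$$
S=\sum_{r=1}^la_r\Big(\big(\tau_r:\mathcal E(w_r)-\lambda_r\rho_0|w_r|^2\big)I-2(\nabla w_r)^T\tau_r\Big).
\tag{4.1}
$$

**Theorem 4.1.** *Under these assumptions, the following statements hold.*

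*(a) The pairs $(\lambda_r,w_r)$ satisfy (SE) and its normalization with the coefficients $\mathbb C_0,\rho_0$.*

*(b) The vectors $\theta^\varepsilon=\vartheta^\varepsilon/\varepsilon$ converge to some $\theta\in T\Sigma$, and for all $X\in C_c^1(\Omega;\mathbb R^d)$,*
$$
\gamma\sum_{i<j}\sigma_{ij}\int_{\Gamma_{ij}}\operatorname{div}_{\Gamma_{ij}}X\,d\mathcal H^{d-1}+\int_\Omega\big(S-(\theta\cdot\varphi_0)I\big):\nabla X=0 .
\tag{4.2}
$$

*(c) Wherever the $w_r$ are of class $C^2$ up to $\Gamma_{ij}$ from each material side,*
$$
0=\gamma\sigma_{ij}\kappa_{ij}+\theta^i-\theta^j+\sum_{r=1}^la_r\Big[\tau_r:\mathcal E(w_r)-\lambda_r\rho_0|w_r|^2-2\,\tau_rn_{ij}\cdot\nabla w_r\,n_{ij}\Big]_i^j .
\tag{4.3}
$$

*(d) Suppose that, near some point, $Z$ is a $(d-2)$-dimensional $C^2$ manifold along which exactly three interfaces $\Gamma_{ij},\Gamma_{jk},\Gamma_{ki}$ meet, each of class $C^2$ up to $Z$. If the $w_r$ are of class $W^{1,4}$ near this point, then $\sigma_{ij}n_{ij}+\sigma_{jk}n_{jk}+\sigma_{ki}n_{ki}=0$ on $Z$ there.*

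This is the optimality system of [6, Section 7], with $\theta$ in place of the constant vector written $\gamma\vartheta_1$ there. Statement (a) is the weak form of the limit state equation, including the transmission conditions and the condition $\tau_rn_{iN}=0$ on $\Gamma_{iN}$. In particular, the last term in the bracket of (4.3) drops out at the void.

### 4.2. A divergence identity

Let $\mathbb C^\varepsilon=\mathbb C_\varepsilon(\varphi^\varepsilon)$, $\rho^\varepsilon=\rho_\varepsilon(\varphi^\varepsilon)$ and $\tau_r^\varepsilon=\mathbb C^\varepsilon\mathcal E(w_r^\varepsilon)$. Define $S^\varepsilon$ by (4.1) with all quantities taken at level $\varepsilon$, and set
$$
T^\varepsilon=E^\varepsilon I-\varepsilon(\nabla\varphi^\varepsilon)^T\nabla\varphi^\varepsilon .
$$

**Lemma 4.2.** *For all $X\in C^1_c(\Omega;\mathbb R^d)$,*
$$
\int_\Omega(\gamma T^\varepsilon+S^\varepsilon):\nabla X=\theta^\varepsilon\cdot\int_\Omega\varphi^\varepsilon\operatorname{div}X .
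\tag{4.4}
$$

*Proof.* We omit the superscript $\varepsilon$. Since $\varphi\in H^2\cap L^\infty$ and $w_r\in H^2_{\rm loc}\cap W^{1,4}$, both tensors lie in $W^{1,1}_{\rm loc}$. The product rule, the symmetries of $\mathbb C$ and the equation $-\operatorname{div}\tau_r=\lambda_r\rho w_r$ give
$$
\operatorname{div}T=(\nabla\varphi)^T\Big(\frac1\varepsilon\psi_0'(\varphi)-\varepsilon\Delta\varphi\Big),
$$
$$
\operatorname{div}S=(\nabla\varphi)^T\sum_ra_r\Big(\mathbb C'(\varphi)\mathcal E(w_r):\mathcal E(w_r)-\lambda_r\rho'(\varphi)|w_r|^2\Big).
$$
Hence $\operatorname{div}(\gamma T+S)=(\nabla\varphi)^T(-\gamma\varepsilon\Delta\varphi-f)$.

The partial derivatives of $\varphi$ lie in $T\Sigma$, so they are orthogonal to $\Lambda$ and to $f-Pf$. They are also orthogonal to $\mu$, because $\mu^i=0$ a.e. on $\{\varphi^i>0\}$ and $\nabla\varphi^i=0$ a.e. on $\{\varphi^i=0\}$. Thus (GS) yields $\operatorname{div}(\gamma T+S)=\nabla(\theta\cdot\varphi)$, which is (4.4). $\qquad\square$

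### 4.3. Passage to the limit

*Proof of Theorem 4.1.* **Step 1: The elastic terms.** The coefficients $\mathbb C^\varepsilon,\rho^\varepsilon$ are uniformly bounded and converge a.e. to $\mathbb C_0,\rho_0$. Moreover, $w_r^\varepsilon\to w_r$ weakly in $H^1$ and strongly in $L^2$. Passing to the limit in (SE) and in the normalization proves (a).

Testing (SE) with $z^\varepsilon=w_r^\varepsilon-w_r$ gives
$$
\int_\Omega\mathbb C^\varepsilon\mathcal E(z^\varepsilon):\mathcal E(z^\varepsilon)=\lambda_r^\varepsilon\int_\Omega\rho^\varepsilon w_r^\varepsilon\cdot z^\varepsilon-\int_\Omega\mathbb C^\varepsilon\mathcal E(w_r):\mathcal E(z^\varepsilon)\longrightarrow0 .
$$
Since $\mathbb C^\varepsilon$ is symmetric, non-negative and uniformly bounded, we have $|\mathbb C^\varepsilon B|^2\le C\,\mathbb C^\varepsilon B:B$. Therefore $\tau_r^\varepsilon\to\tau_r$ strongly in $L^2$, and consequently $S^\varepsilon\rightharpoonup S$ in $L^1$.

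**Step 2: The interfacial terms.** We claim that
$$
T^\varepsilon\,dx\ \overset{*}{\rightharpoonup}\ \sum_{i<j}\sigma_{ij}\,(I-n_{ij}\otimes n_{ij})\,\mathcal H^{d-1}|_{\Gamma_{ij}} .
\tag{4.5}
$$
As $|T^\varepsilon|\le CE^\varepsilon$, these measures are locally uniformly bounded, and every subsequential limit is concentrated on the $\Gamma_{ij}$. It therefore suffices to work in a small neighborhood $U$ of a point of $\Gamma_{ij}$. There we extend $n_{ij}$ to a $C^1$ unit vector field $\nu$ and set
$$
p=\sqrt\varepsilon\,|\nabla\varphi^\varepsilon\nu|,\qquad q=\sqrt{2\psi_0(\varphi^\varepsilon)/\varepsilon},\qquad R=\sqrt\varepsilon\,\nabla\varphi^\varepsilon(I-\nu\otimes\nu).
$$
Then $2E^\varepsilon=p^2+q^2+|R|^2$.

Comparison with straight segments shows that $D_i$ is Lipschitz on $G$ and that
$$
|D_i(\xi')-D_i(\xi)|\le\big(\sqrt{2\psi_0(\xi)}+o(1)\big)|\xi'-\xi|\quad\text{as }\xi'\to\xi .
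$$
Let $u^\varepsilon=D_i(\varphi^\varepsilon)$. Differentiating along lines in a countable dense set of directions, we get $\nu\cdot\nabla u^\varepsilon\le pq$ a.e. Also, $u^\varepsilon\to\sigma_{ij}\chi_{\Omega_j}$ in $L^1(U)$. For $0\le\zeta\in C_c^1(U)$, it follows that
$$
\frac12\int\zeta\big((p-q)^2+|R|^2\big)=\int\zeta\,(E^\varepsilon-pq)\le\int\zeta E^\varepsilon+\int u^\varepsilon\operatorname{div}(\zeta\nu).
$$
The right-hand side tends to
$$
\sigma_{ij}\int_{\Gamma_{ij}}\zeta\,d\mathcal H^{d-1}+\sigma_{ij}\int_{\Omega_j}\operatorname{div}(\zeta\nu)=0 .
$$
So $p-q\to0$ and $R\to0$ in $L^2_{\rm loc}(U)$, while $p$ and $q$ stay bounded in this space. Hence $E^\varepsilon-p^2$ and $\varepsilon(\nabla\varphi^\varepsilon)^T\nabla\varphi^\varepsilon-p^2\,\nu\otimes\nu$ tend to zero in $L^1_{\rm loc}(U)$. The same then holds for $T^\varepsilon-E^\varepsilon(I-\nu\otimes\nu)$, and (L1) gives (4.5).

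**Step 3: The multiplier.** The vectors $\int_\Omega\varphi_0\operatorname{div}X$ lie in $T\Sigma$ and span it. Indeed, if $\xi\in T\Sigma$ is orthogonal to all of them, then $\xi\cdot\varphi_0$ is constant on $\Omega$. Since $|\Omega_i|=m^i|\Omega|>0$, all $\xi^i$ agree, and so $\xi=0$.

Choose $X_1,\dots,X_{N-1}$ giving a basis of $T\Sigma$. The vectors $\int_\Omega\varphi^\varepsilon\operatorname{div}X_k\in T\Sigma$ converge to this basis. Their scalar products with $\theta^\varepsilon$ converge by (4.4) and Steps 1 and 2. Hence $\theta^\varepsilon$ converges, and the limit of (4.4) is (4.2).

**Step 4: The pointwise conditions.** In the situation of (c), the coefficients are constant on each side of $\Gamma_{ij}$. The computation in Lemma 4.2 thus gives $\operatorname{div}S=0$ on each material side, and $S=0$ in the void. For $X$ with small support, integration by parts turns (4.2) into
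$$
\int_{\Gamma_{ij}}\Big(\gamma\sigma_{ij}\kappa_{ij}\,n_{ij}+[S]_i^j\,n_{ij}+(\theta^i-\theta^j)\,n_{ij}\Big)\cdot X\,d\mathcal H^{d-1}=0 .
$$
The vector in parentheses therefore vanishes, and its normal component gives (4.3).

For (d), let $X$ be supported near the given point. Let $N_\delta$ be the part of its support within distance $\delta$ of $Z$, so that $|N_\delta|\le C\delta^2$. Test (4.2) with $\zeta_\delta X$, where the cut-off $\zeta_\delta$ equals one on $Z$, vanishes at distance at least $\delta$ from $Z$, and satisfies $|\nabla\zeta_\delta|\le C/\delta$. The volume term is bounded by
$$
C\delta^{-1}|N_\delta|^{1/2}\,\|S-(\theta\cdot\varphi_0)I\|_{L^2(N_\delta)}\longrightarrow0 .
$$
By the divergence theorem on surfaces, the integral over $\Gamma_{ij}$ tends to $\int_Z X\cdot t_{ij}\,d\mathcal H^{d-2}$, where $t_{ij}$ is the outer conormal. The same holds for the other two interfaces. Hence $\sigma_{ij}t_{ij}+\sigma_{jk}t_{jk}+\sigma_{ki}t_{ki}=0$. A rotation by a right angle in the plane normal to $Z$ gives (d). $\qquad\square$
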